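\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Wass}{\mathbb W}
\newcommand{\mm}{\mathsf m}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\newcommand{\rs}{r_{\star}}
\newcommand{\rquad}{r_{\mathrm q}}
\newcommand{\rcvx}{r_{\mathrm c}}
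\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Inertial dynamics with closed loop distributions]{Inertial Dynamics with Closed Loop Distributions: Exact Stability Region and Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study, in a Hilbert space, the inertial system with viscous damping $\gamma$ and Hessian-driven damping $\omega$ attached to a $\mu$-strongly convex stochastic problem whose distribution depends on the decision. Ennaji, Fadili and Attouch proved exponential convergence to the equilibrium for $\gamma=2\sqrt\mu$, small $\omega$, and a sensitivity ratio $\rho<1/4$. For every $\rho<1$, we show that the system converges on all such problems if and only if
\[
\gamma^2+2\gamma\omega\mu+\omega^2\mu^2(1-\rho^2)>2\mu\bigl(1-\sqrt{1-\rho^2}\bigr).
\]
Under the weaker assumption of quasi-strong convexity, we determine the exact worst-case decay exponent for all values of the parameters. For strongly convex problems this exponent is exact in explicit regimes, and it is always within a factor $3/2$ of the best one. As an application, we obtain convergence of an inertial primal-dual system for all $\rho<1$.
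\end{abstract}

\maketitle

\section{Introduction}

A decision, once deployed, often changes the data on which it is judged. Performative prediction \cite{Perdomo} models this by a family of probability measures $(\mm_x)_x$ indexed by the decision. Given a loss $f$ and a regularizer $g$, one looks for an \emph{equilibrium}, that is, a point
\begin{equation}\label{eq:equilibrium}
\bar x\in\operatorname*{argmin}_x G_{\mm_{\bar x}}(x),\qquad\text{where}\quad G_{\mm}(x):=\Ex_{\xi\sim\mm}f(x,\xi)+g(x).
\end{equation}
Suppose that the objectives are $\mu$-strongly convex, that $\nabla f$ is $\beta$-Lipschitz in $\xi$, and that $x\mapsto\mm_x$ is $\tau$-Lipschitz for the Wasserstein distance. The strength of the feedback is then measured by $\rho=\beta\tau/\mu$. For $\rho<1$ there is a unique equilibrium, and both retraining and gradient methods find it \cite{Perdomo,DX}. For $\rho\ge1$ there may be none.

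The effect of inertia is less clear, because the closed-loop field $F(x):=\nabla G_{\mm_x}(x)$ need not be a gradient, and non-conservative forces can destabilize momentum dynamics (see, e.g., \cite{OAP}). Polyak's heavy ball \cite{Polyak}, combined with the Hessian-driven damping of \cite{AABR}, reads here
\begin{equation}\tag{ISEHD$_{\gamma,\omega}$}\label{eq:sys}
\ddot x(t)+\gamma\dot x(t)+\omega\ddt F(x(t))+F(x(t))=0 .
\end{equation}
Without feedback, exponential rates for such systems were obtained in \cite{ACFR,WP}, and errors depending only on time were treated in \cite{AFK}. If moreover $\omega=0$, the worst-case exponent is known. The decay estimate is due to Aujol, Dossal and Rondepierre \cite{ADR}, and its sharpness for the distance on smooth strongly convex functions to Pasechnyuk-Vilensky and Tak\'a\v c \cite[Theorem~3.1]{PT}.

The closed-loop system was introduced by Ennaji, Fadili and Attouch \cite{EFA}. Their main result on it \cite[Theorem~3]{EFA} assumes, with $L$ the smoothness constant of the expected loss, that
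\begin{equation}\label{eq:old}
\gamma=2\sqrt\mu,\qquad 0\le\omega\le\min\Bigl(\frac1{2\sqrt\mu},\frac{\sqrt\mu}{2\sqrt2\,(2L+\beta\tau)}\Bigr),\qquad 16\rho^2+\omega<1 .
\end{equation}
It gives $\|x(t)-\bar x\|=O(e^{-\sqrt\mu\,t/8})$, with corresponding bounds on the values and the gradients. Si, Ennaji and Fadili \cite{SEF} extended the approach to forward-backward operators, again under a smallness condition on the sensitivity.

In this paper, we determine for which triples $(\gamma,\omega,\rho)$ the system \eqref{eq:sys} converges, and how fast.

\subsection{Statement of the problem}
Let $\cH$ be a real Hilbert space and $\Xi$ a complete separable metric space. Each $\mm_x$, $x\in\cH$, is a probability measure on $\Xi$ with a finite first moment. Gradients are taken in the decision variable, with the measure frozen. We fix constants $\mu,\beta,\tau>0$ and $\gamma,\omega\ge0$ with $\gamma+\omega>0$, and we assume throughout that $\rho=\beta\tau/\mu<1$. We write
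\[
\eps:=\beta\tau=\rho\mu,\qquad \delta:=\mu-\eps,\qquad \Gamma:=\gamma+\omega\mu,\qquad \kappa:=1-\gamma\omega .
\]
An \emph{instance} is a triple $(f,g,\mm)$ satisfying the next two assumptions.

\begin{assumption}[Regularity]\label{as:reg}
The map $\xi\mapsto\nabla f(x,\xi)$ is $\beta$-Lipschitz for every $x$. There is $L<\infty$ such that every $G_{\mm_x}$ is differentiable, with $L$-Lipschitz gradient $\nabla g+\Ex_{\xi\sim\mm_x}\nabla f(\cdot,\xi)$.
\end{assumption}

\begin{assumption}[Sensitivity]\label{as:lip}
$\Wass_1(\mm_x,\mm_{x'})\le\tau\|x-x'\|$ for all $x,x'\in\cH$.
\end{assumption}

\begin{example}\label{ex:plane}
Identify $\R^2$ with $\C$ and let $\cH=\Xi=\C$. Let $h:\C\to\R$ have a Lipschitz gradient, and let $z\in\C$ satisfy $|z-\mu|\le\eps$. Take $g=0$,
\[
f(x,\xi)=\tfrac\mu2|x|^2+h(x)+\beta\langle\xi,x\rangle,
\]
and let $\mm_x$ be the Dirac mass at $(z-\mu)x/\beta$. This is an instance, with
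\[
G_{\mm_0}=\tfrac\mu2|\cdot|^2+h,\qquad F(x)=zx+\nabla h(x).
\]
We call it \emph{quadratic} if $h$ is a nonnegative multiple of $|\cdot|^2$. It extends to any space of dimension at least two by adding $\frac\mu2\|\cdot\|^2$ on the orthogonal complement of a plane.
\end{example}

\subsection{Contributions and organization of the paper}
After the preliminaries of Section~\ref{sec:prelim}, we define in Section~\ref{sec:conv} an exponent $\rs=\rs(\mu,\eps,\gamma,\omega)$ by an explicit scalar formula. Theorem~\ref{thm:main} gives convergence at this rate, with constants independent of $L$, assuming only quasi-strong convexity at the equilibrium. In Section~\ref{sec:sharp} we show that $\rs$ is optimal in that class for all parameters (Theorem~\ref{thm:sharp}). We then return to the strongly convex setting of \cite{EFA} and obtain the exact stability region (Theorem~\ref{thm:region}).

For the tuning $\gamma=2\sqrt\mu$, the restrictions on $\omega$ and $\rho$ in \eqref{eq:old} disappear: the system converges for every $\omega\ge0$ and every $\rho<1$. Where \eqref{eq:old} holds, our exponent is more than three times that of \cite{EFA}. It is optimal for strongly convex problems as soon as $\rho\ge0.137$ or $\omega\sqrt\mu\ge0.217$ (Corollary~\ref{cor:polyak}). Section~\ref{sec:pd} treats the primal-dual system of \cite{EFA}, and Section~\ref{sec:comments} discusses an extension and what remains open.

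The proof of convergence uses classical tools of absolute stability theory. These are a Popov multiplier \cite{Popov}, an exponential weight as in \cite{LRP}, and the construction of a Lyapunov function by spectral factorization \cite{BW}. The idea of testing rates on self-similar spirals comes from \cite{PT}. What is new is that, for \eqref{eq:sys}, the best multiplier and the worst planar spiral match exactly.

\section{Notation and preliminaries}\label{sec:prelim}
We write $t_+=\max(t,0)$, and $1/\omega=+\infty$ if $\omega=0$. Since \eqref{eq:sys} is autonomous, the initial time is $0$.

\subsection{Transportation distance}
The distance $\Wass_1(\mm,\mm')$ is the supremum of $\int\phi\,\dd(\mm-\mm')$ over $1$-Lipschitz functions $\phi$. Testing with $\phi=\langle u,\nabla f(x,\cdot)\rangle/\beta$ for unit vectors $u$ gives, as in \cite[Lemma~2.1]{DX},
\begin{equation}\label{eq:dev}
\|\nabla G_{\mm_{x'}}(x)-\nabla G_{\mm_{x''}}(x)\|\le\eps\|x'-x''\|\qquad\text{for all }x,x',x''\in\cH .
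\end{equation}
In particular $F$ is $(L+\eps)$-Lipschitz.

\subsection{Convexity and equilibria}
The first assumption below is the one made in \cite{EFA}. The second uses a notion from \cite{NNG}.

\begin{assumption}[Strong convexity]\label{as:sc}
Every $G_{\mm_x}$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Quasi-strong convexity]\label{as:qsc}
There is $\bar x$ with $F(\bar x)=0$ such that $G:=G_{\mm_{\bar x}}$ satisfies
\[
G(\bar x)\ge G(x)+\langle\nabla G(x),\bar x-x\rangle+\tfrac\mu2\|x-\bar x\|^2\qquad\text{for all }x\in\cH.
\]
\end{assumption}

Under Assumption~\ref{as:sc}, the map $x\mapsto\operatorname{argmin}G_{\mm_x}$ is $\rho$-Lipschitz by \eqref{eq:dev} (see \cite{Perdomo}), and its fixed point satisfies Assumption~\ref{as:qsc}. So Assumption~\ref{as:qsc} is the weaker one.

In the proofs we normalize $\bar x=0$ and $G(0)=0$. Following \cite{DX,EFA}, we view $F$ as a perturbation of $\nabla G$, and we set
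\[
\e:=F-\nabla G,\qquad h:=G-\tfrac\mu2\|\cdot\|^2,\qquad\text{so that}\quad F(x)=\mu x+\nabla h(x)+\e(x).
\]

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:reg}, \ref{as:lip} and \ref{as:qsc}, for all $x\in\cH$,
\[
0\le h(x)\le\langle\nabla h(x),x\rangle,\qquad\|\e(x)\|\le\eps\|x\|,\qquad\langle F(x),x\rangle\ge\delta\|x\|^2 .
\]
In particular, $\bar x$ is the unique equilibrium.
\end{lemma}
\begin{proof}
The upper bound on $h$ restates Assumption~\ref{as:qsc}. It shows that $t\mapsto h(tx)/t$ is nondecreasing for $t>0$. This function tends to $\langle\nabla h(0),x\rangle=0$ as $t\to0$, so $h\ge0$. The bound on $\e$ is \eqref{eq:dev}, and the last inequality follows from the others.
\end{proof}

\section{Inertial system with arbitrary viscous and Hessian damping}\label{sec:conv}

\subsection{Well-posedness}
A solution of \eqref{eq:sys} is a $C^1$ curve, with $\dot x$ locally absolutely continuous, that satisfies the equation almost everywhere. In terms of $v:=\dot x+\omega F(x)$, the equation is equivalent to
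\begin{equation}\label{eq:first}
\dot x=v-\omega F(x),\qquad \dot v=-\gamma v-\kappa F(x).
\end{equation}
The right-hand side is globally Lipschitz. Hence there is a unique global solution for all initial data, and $v$ is $C^1$.

\subsection{The critical exponent}
When $F(x)=zx$ on $\C$, the characteristic polynomial of \eqref{eq:sys} is
\[
\chi_z(s):=s^2+(\gamma+\omega z)s+z .
\]
Let $\alpha(z):=-\max\{\Re s:\chi_z(s)=0\}$, and define
\[
r_0:=\min\{1/\omega,\ \alpha(\mu)\}>0,\qquad \rquad:=\min\Bigl\{1/\omega,\ \min_{|z-\mu|\le\eps}\alpha(z)\Bigr\}\le r_0 .
\]
With $P(s):=\chi_\mu(s)/(1+\omega s)$ we have
\begin{equation}\label{eq:chi}
\chi_z(s)=(1+\omega s)\bigl(P(s)+z-\mu\bigr).
\end{equation}

Fix $r\in[0,r_0)$ and set
\[
\sigma:=1-\omega r,\qquad a:=\Gamma-2r,\qquad\Delta:=r^2-\Gamma r+\mu .
\]
These numbers are positive, since $r<1/\omega$ and the roots of $\chi_\mu(p-r)=p^2+ap+\Delta$ have negative real parts. They satisfy
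\begin{equation}\label{eq:kappa}
\sigma^2-\omega\sigma a+\omega^2\Delta=\kappa .
\end{equation}
For $\nu\in\R$ and $y=\nu^2$ we have $P(-r+i\nu)=A(y)+i\nu B(y)$, where
\[
A(y):=\frac{\sigma\Delta+(\omega a-\sigma)y}{D(y)},\qquad B(y):=\frac{\sigma a-\omega\Delta+\omega y}{D(y)},\qquad D(y):=\sigma^2+\omega^2y .
\]
Note that $A(0)=\Delta/\sigma>0$. Using \eqref{eq:kappa}, with primes denoting derivatives in $y$, we find
\begin{gather}
\omega A+\sigma B=a,\qquad \omega B=1-\frac\kappa D,\qquad A'=-\frac{\kappa\sigma}{D^2},\qquad B'=\frac{\kappa\omega}{D^2},\label{eq:AB}\\
A''=\frac{2\kappa\sigma\omega^2}{D^3},\qquad (yB)''=\frac{2\kappa\omega\sigma^2}{D^3}.\label{eq:AB2}
\end{gather}

\begin{definition}[Critical exponent]\label{def:r}
For $0<r<r_0$ and $y\ge0$, let
\[
\psi(y):=A^2+yB^2-\frac{y\,(rB-A)_+^2}{r^2+y},\qquad R(r):=\inf_{y\ge0}\sqrt{\psi(y)} .
\]
The critical exponent is $\rs:=\sup\{r\in(0,r_0):R(r)\ge\eps\}$, with $\sup\emptyset=0$.
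\end{definition}

We check below that $\psi\ge0$. By \eqref{eq:chi}, $A^2+yB^2$ is the squared size of the feedback that sustains the motion $e^{(-r+i\nu)t}$ when $h=0$. The subtracted term measures how much a nonzero $h$ can help.

For the rest of this subsection $0<r<r_0$. For $k=(k_0,k_1)\in\R^2$, put
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(k,y)&:=2(k_0A+k_1yB)-k_0^2-k_1^2y\\
&\phantom{:}=A^2+yB^2-(A-k_0)^2-y(B-k_1)^2 .
\end{aligned}
\end{equation}
By \eqref{eq:AB2}, $\Phi(k,\cdot)$ is convex if $\kappa>0$ and $k_0,k_1\ge0$. We also set
\begin{gather*}
J:=\{y\ge0:rB\ge A\},\qquad U:=rA+yB,\\
n:=\frac{(rB-A)_+}{r^2+y},\qquad k(y):=(A+yn,\ B-rn).
\end{gather*}
As $D\cdot(rB-A)$ is affine in $y$, the set $J$ is a closed interval, possibly empty.

\begin{lemma}\label{lem:psi}
The following hold for $y\ge0$.
\begin{enumerate}
\item[(i)] Outside $J$, $k(y)=(A,B)$. On $J$, $k(y)=\frac{U}{r^2+y}(r,1)$. Everywhere,
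\[
\psi(y)=k_0(y)^2+yk_1(y)^2\ge\frac{U^2}{r^2+y},
\]
with equality on $J$.
\item[(ii)] If $k_0\ge rk_1$, then $\Phi(k,y)\le\psi(y)$. The function $\psi$ is $C^1$, and for $k=k(y)$ we have $\Phi(k,y)=\psi(y)$ and $\partial_y\Phi(k,y)=\psi'(y)$.
\item[(iii)] On $J$ we have $B\ge a$. At the left endpoint of $J$ we have $U>0$ and $\psi=A^2+yB^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) follows by substitution from the identity
\[
(A^2+yB^2)(r^2+y)=U^2+y(rB-A)^2 .
\]

If $k_0\ge rk_1$, then $rB-A\le r(B-k_1)+(k_0-A)$. The Cauchy--Schwarz inequality gives
\[
y(rB-A)_+^2\le(r^2+y)\bigl(y(B-k_1)^2+(A-k_0)^2\bigr),
\]
which is $\Phi\le\psi$. For $k=k(y)$, the terms subtracted from $A^2+yB^2$ in $\psi$ and in \eqref{eq:Phi} have the same value $y(r^2+y)n^2$. With $k$ held fixed, they also have the same derivative $r^2n^2+2yn(rB'-A')$. This proves (ii).

On $J$ we have $a=\omega A+\sigma B\le(\omega r+\sigma)B=B$. At the left endpoint, either $y=0$ and $U=rA(0)$, or $A=rB$ and $U=(r^2+y)B$. Both cases give (iii).
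\end{proof}

The key fact is that a single $k$ serves for all frequencies.

\begin{lemma}\label{lem:mult}
If $R(r)>0$, there is $k$ with $k_0\ge rk_1\ge0$ such that
\[
\Phi(k,y)\ge R(r)^2\qquad\text{for all }y\ge0.
\]
If $\omega=0$, then $k_1>0$. If $\kappa\le0$, then always $R(r)=P(-r)$.
\end{lemma}
\begin{proof}
If $\kappa\le0$, then $A$ is nondecreasing. For $k=(A(0),0)$ we get $\psi(y)\ge\Phi(k,y)\ge A(0)^2=\psi(0)$, which settles this case.

Let $\kappa>0$. We first show that $\psi(y)\to\infty$ as $y\to\infty$. If $\omega>0$, then $A$ is bounded and $B\to1/\omega$, so this follows from Lemma~\ref{lem:psi}(i). If $\omega=0$, then $A=\Delta-y$ and $B=a$. All large $y$ then lie in $J$, where
\[
\psi(y)=\frac{(r\Delta+(a-r)y)^2}{r^2+y}.
\]
This tends to infinity unless $a=r$, and $a=r$ is excluded by $R(r)>0$.

Thus $\psi$ has a minimizer $y_*$, and $\psi'(y_*)(y-y_*)\ge0$ for all $y\ge0$. Take $k=k(y_*)$, so that $k_0\ge rk_1$. We claim that $k_1\ge0$.

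Suppose that $y_*\in J$. Since $\psi>0$, the function $U$ does not vanish on $J$. It is positive at the left endpoint, hence on all of $J$, and so $k_1>0$.

Suppose that $y_*\notin J$, and assume that $k_1=B(y_*)<0$. Then $\omega>0$, and \eqref{eq:AB} gives, at $y_*$,
\[
\psi'=B^2-\frac{2\kappa}{D^2}(\sigma A-\omega yB)=B^2-2\Bigl(\frac1\omega-B\Bigr)\Bigl(\frac{\sigma a}{D}-B\Bigr)<-B^2 .
\]
This contradicts $\psi'(y_*)\ge0$, and the claim follows.

Consequently $\Phi(k,\cdot)$ is convex, and Lemma~\ref{lem:psi}(ii) yields
\[
\Phi(k,y)\ge\psi(y_*)+\psi'(y_*)(y-y_*)\ge R(r)^2 .
\]
Finally, if $\omega=0$ and $k_1=0$, then $\Phi(k,\Delta)=-k_0^2\le0$, which is impossible.
\end{proof}

\subsection{Convergence properties}
We measure the distance of a trajectory from rest by
\[
\E(t):=G(x(t))-G(\bar x)+\tfrac12\|\dot x(t)+\omega F(x(t))\|^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reg}, \ref{as:lip} and \ref{as:qsc} hold, and let $0<r\le\rs$ with $\omega r<1$. Every solution of \eqref{eq:sys} has the following properties.
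\begin{enumerate}
\item For all $t\ge0$,
\[
\tfrac\mu2\|x(t)-\bar x\|^2\le G(x(t))-G(\bar x)\le\E(t)\le C\,\E(0)\,e^{-2rt}.
\]
\item For every $\lambda>2r$ and all $t\ge0$,
\[
\omega\,e^{-\lambda t}\int_0^te^{\lambda s}\|\nabla G(x(s))\|^2\,\dd s\le C_\lambda\,\E(0)\,e^{-2rt}.
\]
\end{enumerate}
The constant $C$ depends only on $(\mu,\eps,\gamma,\omega,r)$, and $C_\lambda$ only on these and $\lambda$.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item Since $\rs\le1/\omega$, every $r\in(0,\rs)$ is allowed. So is $\rs$ itself when $0<\rs<1/\omega$.
\item The energy of \cite{EFA} is obtained from $\E$ by replacing $v$ with $v+\sqrt\mu(x-\bar x)-\omega\e(x)$. By Lemma~\ref{lem:basic}, the two are equivalent up to constants depending on $(\mu,\eps,\omega)$.
\item For all $\omega\ge0$, item (1) also gives $\|\nabla G(x(t))\|\le L\|x(t)-\bar x\|=O(e^{-rt})$.
\item The constant $L$ enters \eqref{eq:old} through a bound on $\ddt\e(x(t))$. The proof below never differentiates $\e$.
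\end{itemize}
\end{remark}

\begin{proof}
The letter $C$ denotes constants depending only on $(\mu,\eps,\gamma,\omega,r)$. Steps 1--3 prove that
\begin{equation}\label{eq:state}
\|x(t)\|^2+\|v(t)\|^2\le C\,\E(0)\,e^{-2rt},
\end{equation}
and that $h(x(t))$ obeys the same bound when $\omega=0$.

\emph{Step 1: reduction.} These bounds only get stronger as $r$ increases. It therefore suffices to prove them for $r$ in the set $\mathcal I:=\{r\in(0,r_0):R(r)\ge\eps\}$, and to check that $\rs\in\mathcal I$ when $0<\rs<1/\omega$. For fixed $y$, $\psi(y)$ is continuous in $r$, so $\mathcal I$ is closed in $(0,r_0)$. It remains to exclude $\rs=r_0<1/\omega$. In that case $P$ vanishes at some point $-r_0+i\nu$. Then $R(r)\le|P(-r+i\nu)|\to0$ as $r\uparrow r_0$, which contradicts $\sup\mathcal I=r_0$.

\emph{Step 2: $r\in\mathcal I$ and $\kappa=0$.} Here $\gamma=1/\omega>r$ and $P(s)=\mu+s/\omega$. By Lemma~\ref{lem:mult}, $R(r)\ge\eps$ means $r\le\omega\delta$. From \eqref{eq:first} and Lemma~\ref{lem:basic},
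\[
v(t)=e^{-\gamma t}v(0),\qquad\frac12\ddt\|x\|^2\le\|x\|\|v\|-r\|x\|^2 .
\]
Gronwall's lemma gives $e^{rt}\|x(t)\|\le\|x(0)\|+\|v(0)\|/(\gamma-r)$, and \eqref{eq:state} follows.

\emph{Step 3: $r\in\mathcal I$ and $\kappa\ne0$.} Let $\eta:=x-\omega v/\kappa$. By \eqref{eq:first},
\[
\dot\eta=v/\kappa,\qquad x=\eta+\omega\dot\eta,\qquad\ddot\eta+\gamma\dot\eta+F(x)=0 .
\]
(Thus $\eta$ solves a system with implicit Hessian damping, as in \cite{ALP,AFK}.) Take $k$ from Lemma~\ref{lem:mult} and set
\[
Y:=e^{rt}\eta,\qquad X:=\sigma Y+\omega\dot Y=e^{rt}x,\qquad Z:=k_0X+k_1\dot X .
\]
Then $Z=e^{rt}\bigl((k_0+rk_1)x+k_1\dot x\bigr)$ and
\[
\ddot Y+a\dot Y+\Delta Y=-e^{rt}\bigl(\nabla h(x)+\e(x)\bigr).
\]
Since $\Phi(k,\cdot)\ge\eps^2$, Lemma~\ref{lem:form} in the appendix provides a positive definite quadratic form $W$ such that
\[
\ddt W(Y,\dot Y)\le-2e^{rt}\langle\nabla h(x)+\e(x),Z\rangle-\|Z\|^2-\eps^2\|X\|^2 .
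\]
By Lemma~\ref{lem:basic},
\[
-2e^{rt}\langle\e(x),Z\rangle\le2\eps\|X\|\|Z\|\le\|Z\|^2+\eps^2\|X\|^2 .
\]
By the same lemma and $k_0+rk_1\ge2rk_1\ge0$,
\[
e^{rt}\langle\nabla h(x),Z\rangle\ge e^{2rt}\Bigl(2rk_1h(x)+k_1\ddt h(x)\Bigr)=k_1\ddt\bigl(e^{2rt}h(x)\bigr).
\]
Hence $e^{2rt}\V(t)$ is nonincreasing, where
\[
\V:=W(\eta,\dot\eta+r\eta)+2k_1h(x).
\]
The pair $(\eta,\dot\eta+r\eta)$ is obtained from $(x,v)$ by an invertible $2\times2$ scalar matrix. Therefore $\|x\|^2+\|v\|^2+k_1h(x)\le C\V$ and $\V\le C\E$. This proves \eqref{eq:state}. If $\omega=0$, then $k_1>0$, so $h(x(t))$ satisfies the same bound.

\emph{Step 4: values and gradients.} Let $r$ be as in the statement. For $\omega=0$ the theorem is proved. Let $\omega>0$ and $\lambda>2r$. Using $G(x)\le\langle\nabla G(x),x\rangle$, \eqref{eq:first} and Young's inequality, we get
\begin{align*}
\ddt G(x)+\lambda G(x)&\le\langle\nabla G(x),v-\omega\e(x)+\lambda x\rangle-\omega\|\nabla G(x)\|^2\\
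&\le\frac{\bigl(\|v\|+(\omega\eps+\lambda)\|x\|\bigr)^2}{2\omega}-\frac\omega2\|\nabla G(x)\|^2 .
\end{align*}
We multiply by $e^{\lambda t}$, integrate, and use \eqref{eq:state}. This gives
\[
G(x(t))+\frac\omega2e^{-\lambda t}\int_0^te^{\lambda s}\|\nabla G(x(s))\|^2\,\dd s\le C_\lambda\,\E(0)\,e^{-2rt}.
\]
Item (2) follows, and the choice $\lambda=3r$ completes item (1).
\end{proof}

Assumption~\ref{as:lip} transfers the rate to the distributions.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, for all $t\ge0$,
\[
\Wass_1(\mm_{x(t)},\mm_{\bar x})\le\tau\sqrt{2C\E(0)/\mu}\;e^{-rt}.
\]
\end{corollary}

\section{On the optimality of the rates}\label{sec:sharp}
In this section $\dim\cH\ge2$, so that Example~\ref{ex:plane} is available.

\subsection{Quadratic instances}
We begin with a computation of a complex stability radius, in the sense of \cite{HP}.

\begin{lemma}\label{lem:quad}
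For every $r>\rquad$, some quadratic instance has a solution with $\|x(t)\|=e^{-r't}$ and $r'<r$. For $0\le r<r_0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $r<\rquad$;
\item[(b)] $|P(-r+i\nu)|>\eps$ for all $\nu\in\R$;
\item[(c)] $\Delta>\eps\sigma$ and $a^2-\omega^2\eps^2>2\bigl(\Delta-\sqrt{\Delta^2-\eps^2\sigma^2}\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Quadratic instances realize $F(x)=zx$ for all $|z-\mu|\le\eps$ and for all real $z\ge\mu$. Each root $s$ of $\chi_z$ gives the solution $e^{st}$. If $\omega>0$, one root tends to $-1/\omega$ as $z\to+\infty$. This proves the first assertion.

By \eqref{eq:chi}, (b) says that no $\chi_z$ with $|z-\mu|\le\eps$ has a root on the line $\Re s=-r$. The roots of $\chi_\mu$ lie to the left of this line, roots depend continuously on $z$, and the disc is compact and connected. So (a) and (b) are equivalent. Finally,
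\[
D\cdot\bigl(|P(-r+i\nu)|^2-\eps^2\bigr)=y^2+(a^2-2\Delta-\omega^2\eps^2)y+\Delta^2-\eps^2\sigma^2 .
\]
A polynomial $y^2+c_1y+c_0$ is positive on $[0,\infty)$ exactly when $c_0>0$ and $c_1>-2\sqrt{c_0}$. This is (c).
\end{proof}

\subsection{Spiral trajectories}

\begin{theorem}\label{thm:sharp}
For every $r>\rs$, there are an instance satisfying Assumption~\ref{as:qsc} and a solution of \eqref{eq:sys} with $\|x(t)-\bar x\|=e^{-r't}$ for some $r'<r$. Thus $\rs$ is the largest exponent that can be guaranteed under Assumption~\ref{as:qsc}, up to the endpoint case $\rs=1/\omega$, where it is the supremum of such exponents.
\end{theorem}
\begin{proof}
If $\rs=r_0$, then $r>\rquad$ and Lemma~\ref{lem:quad} applies. Otherwise, it is enough to construct a solution of norm $e^{-rt}$ for each $r\in(\rs,r_0)$.

For such $r$ there is $y=\nu^2$, $\nu\ge0$, with $\psi(y)<\eps^2$. Set
\begin{equation}\label{eq:witness}
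s:=-r+i\nu,\qquad z:=\mu-k_0(y)-i\nu k_1(y),\qquad c:=n\nu(\nu-ir).
\end{equation}
Lemma~\ref{lem:psi}(i) gives $|z-\mu|^2=\psi(y)<\eps^2$. The definition of $k(y)$ gives $P(s)+z-\mu=-c$. Hence, by \eqref{eq:chi},
\begin{equation}\label{eq:root}
\chi_z(s)=-(1+\omega s)c,\qquad\text{that is,}\qquad\chi_{z+c}(s)=0 .
\end{equation}
If $c=0$, then $e^{st}$ is a solution for Example~\ref{ex:plane} with $h=0$.

If $c\ne0$, then $n,\nu>0$. Define $h(0)=0$ and, for $x\ne0$,
\[
h(x):=n\nu^2|x|^2\exp\Bigl(-\frac r\nu\sin\theta(x)\Bigr),\qquad\theta(x):=\arg x+\frac\nu r\log|x|\pmod{2\pi}.
\]
This function is smooth away from $0$. In polar coordinates we compute
\begin{equation}\label{eq:gradh}
\nabla h(x)=\frac{h(x)}{|x|^2}\Bigl(2-\cos\theta(x)-i\frac r\nu\cos\theta(x)\Bigr)x .
\end{equation}
So $h$ is $C^1$ on $\C$, with $\nabla h(0)=0$. For all real $t$ we have $h(e^{st}x)=e^{-2rt}h(x)$. The norm of the Hessian is therefore constant along each curve $t\mapsto e^{st}x$, $x\ne0$, and each such curve meets the unit circle. Hence $\nabla h$ is Lipschitz.

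By \eqref{eq:gradh}, $\langle\nabla h(x),x\rangle=(2-\cos\theta(x))h(x)\ge h(x)$. So Example~\ref{ex:plane}, with this $h$ and $z$, satisfies Assumption~\ref{as:qsc} with $\bar x=0$. Along $x(t)=e^{st}$ we have $\theta=0$, hence $\nabla h(x)=cx$ and $F(x)=(z+c)x$. By \eqref{eq:root}, this curve solves \eqref{eq:sys}.
\end{proof}

\subsection{The strongly convex case}
Let $\rcvx$ be the supremum of the numbers $r$ such that $\|x(t)-\bar x\|=O(e^{-rt})$ for all solutions of all instances satisfying Assumption~\ref{as:sc}.

\begin{theorem}[Exact stability region]\label{thm:region}
The following are equivalent:
\begin{enumerate}
\item[(a)] for every instance satisfying Assumption~\ref{as:sc}, every solution of \eqref{eq:sys} converges to $\bar x$;
\item[(b)] $\rs>0$;
\item[(c)] $\gamma^2+2\gamma\omega\mu+\omega^2\mu^2(1-\rho^2)>2\mu\bigl(1-\sqrt{1-\rho^2}\bigr)$.
\end{enumerate}
If they fail, some quadratic instance has a nonconstant periodic solution. If they hold, then
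\begin{equation}\label{eq:bracket}
\tfrac23\rquad\le\rs\le\rcvx\le\rquad,
\end{equation}
and $\rs=\rcvx=\rquad$ whenever $\gamma\omega\ge1$ or $\rquad\le(\gamma+\omega\mu)/4$.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item Condition (c) holds for all $\rho<1$ if and only if $\gamma^2+2\gamma\omega\mu\ge2\mu$. In particular $\gamma\ge\sqrt{2\mu}$ suffices, whatever $\omega$ is. So the threshold $1/4$ in \eqref{eq:old} is not caused by inertia.
\item For $\omega=0$ and $\gamma<\sqrt{2\mu}$, inertia does lower the threshold, to $\rho<\frac{\gamma}{\sqrt\mu}\sqrt{1-\frac{\gamma^2}{4\mu}}$.
\item The periodic example has $L=\mu$. A bound on the condition number therefore cannot enlarge the region.
\end{itemize}
\end{remark}

\begin{proof}
By Lemma~\ref{lem:quad} with $r=0$, condition (c) is equivalent to $\rquad>0$. If it fails, then $|P(i\nu)|\le\eps$ for some $\nu$, and $\nu\ne0$ because $P(0)=\mu$. By \eqref{eq:chi}, $e^{i\nu t}$ is then a solution for Example~\ref{ex:plane} with $h=0$ and $z=\mu-P(i\nu)$. So (a) implies (c). Theorem~\ref{thm:main} shows that (b) implies (a) and $\rs\le\rcvx$, and Lemma~\ref{lem:quad} gives $\rcvx\le\rquad$.

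It remains to assume $\rquad>0$ and prove the lower bounds on $\rs$, which also show that (c) implies (b). If $\kappa\le0$, then $R(r)=P(-r)>\eps$ for $0<r<\rquad$ by Lemmas~\ref{lem:mult} and \ref{lem:quad}, so $\rs\ge\rquad$. From now on $\kappa>0$.

\emph{Proof that $\rs\ge\min(\rquad,\Gamma/4)$.} Let $0<r<\min(\rquad,\Gamma/4)$. Then $A^2+yB^2>\eps^2$ for all $y$. Hence $\psi>\eps^2$ outside $J$ and at the left endpoint of $J$. On $J$ we have $B\ge a>2r$, and \eqref{eq:AB} gives
\[
-A'=\frac{\sigma(1-\omega B)}{D}\le\frac{\sigma^2}{D}\le1,\qquad U'=rA'+B+yB'\ge B-r\ge\frac B2\ge\frac{U}{2(r^2+y)} .
\]
So $U/\sqrt{r^2+y}$ is nondecreasing on $J$. It is positive at the left endpoint, and its square is $\psi$. Thus $\psi>\eps^2$ on $J$ too, and $R(r)\ge\eps$.

\emph{Proof that $\rs\ge\frac23\rquad$.} Let $0<r<\frac23\rquad$, and suppose that $\psi(y)<\eps^2$ for some $y=\nu^2$, $\nu\ge0$. Since $A^2+yB^2>\eps^2$, any such point has $y\in J$ and $n,\nu>0$. We may assume $U(y)\ge0$. Indeed, otherwise $U$ has a zero in $J$ by Lemma~\ref{lem:psi}(iii), and we replace $y$ by that zero, where $\psi=0$. Then $0\le\omega k_1(y)\le\omega B<1$.

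Take $s,z,c$ as in \eqref{eq:witness}. Let $s_1,s_2$ be the roots of $\chi_z$, and let $w_j:=s-s_j$. Then $\Re w_j\ge\rquad-r>r/2$. From $s_1+s_2=-\gamma-\omega z$ and \eqref{eq:root},
\[
\Im(w_1+w_2)=\nu\bigl(2-\omega k_1(y)\bigr)\in(0,2\nu],\qquad w_1w_2=n\nu\,i\,(r+i\nu)(\sigma+i\omega\nu).
\]
In particular $\Re(w_1w_2)=-n\nu^2<0$, so $\Im w_1$ and $\Im w_2$ have the same sign, which must be positive. Thus $\theta_j:=\arg w_j\in(0,\pi/2)$. With $\varphi:=\arg(r+i\nu)\in(0,\pi/2)$, the product formula gives
\[
\theta_1+\theta_2=\frac\pi2+\varphi+\arg(\sigma+i\omega\nu)\ge\frac\pi2+\varphi .
\]
By convexity of the tangent on $(0,\pi/2)$,
\[
\frac{1+\sin\varphi}{\cos\varphi}=\tan\Bigl(\frac\pi4+\frac\varphi2\Bigr)\le\frac{\tan\theta_1+\tan\theta_2}2<\frac{\Im(w_1+w_2)}{r}\le\frac{2\nu}{r}=\frac{2\sin\varphi}{\cos\varphi}.
\]
This forces $\sin\varphi>1$, a contradiction. Hence $R(r)\ge\eps$.
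\end{proof}

\subsection{Explicit rates and choice of the damping}
We first consider the tuning of \cite{EFA}.

\begin{corollary}\label{cor:polyak}
Let $\gamma=2\sqrt\mu$, and let $\omega\ge0$ and $\rho<1$ be arbitrary. Set $c_*:=(3+\sqrt2)/7\approx0.6306$ and
\[
r_1:=\sqrt\mu+\frac{\omega\delta}2-\sqrt{\Bigl(\sqrt\mu+\frac{\omega\delta}2\Bigr)^2-\delta}\;>0 .
\]
Then $\min(r_1,c_*\sqrt\mu)\le\rs\le\rcvx\le r_1$. In particular:
\begin{enumerate}
\item $\rs=\rcvx=r_1$ if $\rho\ge0.137$ or $\omega\sqrt\mu\ge0.217$. For $\omega=0$, $r_1=\sqrt\mu\,(1-\sqrt\rho)$.
\item Under \eqref{eq:old}, $\rs>3\sqrt\mu/8$.
\end{enumerate}
\end{corollary}
\begin{proof}
Condition (c) of Theorem~\ref{thm:region} holds. The number $r_1=\alpha(\delta)\ge\rquad$ is the smaller root of
\[
q(r):=\chi_\delta(-r)=\delta\sigma-r(\gamma-r)=\Delta-\eps\sigma .
\]
This gives the upper bounds. As $q(\sqrt\mu)<0$, the point $\sqrt\mu$ lies between the two roots. The equation $q(r_1)=0$ then shows that $\omega r_1<1$. So for $0<r\le r_1$ we have $\sigma>0$, $a>0$ and $\Delta\ge\eps\sigma$. That is, $r<r_0$ and $A(0)\ge\eps$.

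Let $r=\min(r_1,c_*\sqrt\mu)$. We show that $R(r)\ge A(0)$. By Lemma~\ref{lem:mult} we may assume $\kappa>0$. Put
\[
w:=\sqrt\mu-r,\qquad b:=(1+1/\sqrt2)w,\qquad k:=A(0)\,(1,1/b).
\]
The inequality $r\le c_*\sqrt\mu$ is equivalent to $b\ge r$, so $k_0\ge rk_1$. We have $\kappa\le\sigma\le1$ and
\[
B(0)=\frac{2w+\omega r^2}{\sigma^2}\ge\frac{2w}{\sigma^2},\qquad A(0)=\mu-\frac{r(\gamma-r)}\sigma\le w^2\le\frac{w^2}{\sigma^2}.
\]
Therefore
\[
\partial_y\Phi(k,0)=\frac{A(0)}{b^2}\Bigl(2bB(0)-A(0)-\frac{2\kappa b^2}{\sigma^3}\Bigr)\ge\frac{A(0)}{b^2\sigma^2}\bigl(4bw-w^2-2b^2\bigr)=0 .
\]
By convexity, $\psi(y)\ge\Phi(k,y)\ge\Phi(k,0)=A(0)^2$, as required.

Next, $r_1\le c_*\sqrt\mu$ is equivalent to $q(c_*\sqrt\mu)\le0$, that is, to
\[
(1-\rho)(1-c_*\omega\sqrt\mu)\le c_*(2-c_*)=0.8635\ldots
\]
This gives (1). Under \eqref{eq:old} we have $\rho<1/4$ and $\omega\sqrt\mu\le1/2$. Then $q(3\sqrt\mu/8)>\mu\bigl(\frac34\cdot\frac{13}{16}-\frac38\cdot\frac{13}8\bigr)=0$, which gives (2).
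\end{proof}

\begin{example}[Viscous damping only]\label{ex:hb}
Let $\omega=0$ and $0<r<\min(r_0,\gamma/3)$. Put $b:=\max(r,a/2)$ and $m:=b(a-b)$. Thus $m=(\gamma-2r)^2/4$ if $r\le\gamma/4$, and $m=r(\gamma-3r)$ otherwise. Then
\[
R(r)=\Delta\quad\text{if }\Delta\le2m,\qquad R(r)=2\sqrt{m(\Delta-m)}\quad\text{if }\Delta>2m .
\]
Indeed, maximizing $\Phi$ over the positive multiples of $(b,1)$ gives
\[
\psi(y)\ge\frac{(b\Delta+(a-b)y)^2}{b^2+y}.
\]
The right-hand side is smallest at $y_*=b^2(\Delta-2m)_+/m$, where it equals the square of the stated value. Equality holds at $y_*$, because either $y_*=0$, or $b=a/2$ and $A(y_*)=bB(y_*)$, or $b=r$ and $y_*\in J$.

For $\gamma/3\le r<r_0$ we have $a\le r$, so $\psi=(r\Delta+(a-r)y)^2/(r^2+y)$ has infimum $0$ on $J$. Hence $\rs\to\min(r_0,\gamma/3)$ as $\eps\to0$, which is the exponent of \cite{ADR,PT}. For $\gamma\le2\sqrt\mu$ we also have $\rquad\to\gamma/2$. The constant $2/3$ in \eqref{eq:bracket} is therefore the best possible.
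\end{example}

As $\rho\to1$, Hessian damping changes the order of the best exponent from at most $1-\rho$ to $\sqrt{1-\rho}$.

\begin{corollary}\label{cor:tuning}
The maximum of $\rs$ over all $(\gamma,\omega)$, and that of $\rcvx$, equal $\sqrt{\mu(1-\rho)}$. Both are attained at $\gamma=1/\omega=\sqrt{\mu(1-\rho)}$. If $\omega=0$, then $\rcvx\le2\sqrt\mu\,(1-\rho)/\rho$ for every $\gamma$.
\end{corollary}
\begin{proof}
The roots of $\chi_\delta$ have product $\delta$, so $\rcvx\le\rquad\le\alpha(\delta)\le\sqrt\delta$. For $\gamma=1/\omega=\sqrt\delta$ we have $\kappa=0$, $r_0=\sqrt\delta$ and $R(r)=\mu-r\sqrt\delta$. Hence $\rs=\sqrt\delta$.

If $\omega=0$, then $\alpha(\delta)\le2\delta/\gamma$, whether the roots are real or not. If moreover $\rcvx>0$, Theorem~\ref{thm:region} gives $\gamma^2>2\mu(1-\sqrt{1-\rho^2})\ge\mu\rho^2$, and the last claim follows.
\end{proof}

At the optimal tuning, \eqref{eq:first} is a time-rescaled first-order flow with an exponentially decaying forcing term. The gain is thus a continuous-time statement, and implies nothing about the cost of a discretization.

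\section{Application: inertial primal-dual dynamics}\label{sec:pd}
We consider the smooth saddle-point setting of \cite[Section~6]{EFA}. With the primal and dual distributions frozen at the equilibrium $\bar z=(\bar x_1,\bar x_2)$, the Lagrangian is
\[
\mathcal L(x_1,x_2)=H_1(x_1)+\langle Kx_1,x_2\rangle-H_2(x_2).
\]
Here $K$ is a bounded linear operator between Hilbert spaces, and $H_1,H_2$ are $\mu$-strongly convex with Lipschitz gradients. For $z=(x_1,x_2)$, let
\[
H(z):=H_1(x_1)+H_2(x_2),\qquad Sz:=(K^*x_2,-Kx_1).
\]
Then $S$ is skew-adjoint and $\nabla H(\bar z)+S\bar z=0$. The dependence of the distributions on the state produces a Lipschitz map $\e$ with $\|\e(z)\|\le\eps\|z-\bar z\|$, where $\eps=\rho\mu$. The system of \cite{EFA} is
\begin{equation}\tag{ISPDS}\label{eq:pd}
\ddot z+2\sqrt\mu\,\dot z+\nabla H(z)+S\Bigl(z+\frac{\dot z}{\sqrt\mu}\Bigr)+\e(z)=0 .
\end{equation}
By \cite[Theorem~5]{EFA}, the Lagrangian gap is $O(e^{-\sqrt\mu\,t/4})$ if $\rho<\sqrt2/4$.

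In this case a Lyapunov function can be written down directly. Set $d:=z-\bar z$, $w:=\dot z+\sqrt\mu\,d$, and
\[
h(z):=H(z)-H(\bar z)-\langle\nabla H(\bar z),d\rangle-\tfrac\mu2\|d\|^2,\qquad\V:=h(z)+\tfrac12\|w\|^2+\tfrac\eps2\|d\|^2 .
\]

\begin{theorem}\label{thm:pd}
Let $0<\rho<1$ and $r:=\sqrt\mu\min\{\frac12,1-\sqrt\rho\}$. Every solution of \eqref{eq:pd} satisfies, for all $t\ge0$,
\[
\tfrac\mu2\|z(t)-\bar z\|^2\le\mathcal L(x_1(t),\bar x_2)-\mathcal L(\bar x_1,x_2(t))\le\rho^{-1}\V(0)\,e^{-2rt}.
\]
For $\rho\ge1/4$ the exponent is optimal.
\end{theorem}
\begin{proof}
The function $h$ is convex, with minimum $0$ at $\bar z$. So $0\le h(z)\le\langle\nabla h(z),d\rangle$. The system reads
\[
\dot d=w-\sqrt\mu\,d,\qquad\dot w=-\sqrt\mu\,w-\nabla h(z)-\mu^{-1/2}Sw-\e(z).
\]
We use $\langle Sw,w\rangle=0$ and $2\eps\|d\|\|w\|\le\sqrt\eps\,(\|w\|^2+\eps\|d\|^2)$ to obtain
\begin{align*}
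\dot\V&=-\sqrt\mu\bigl(\langle\nabla h(z),d\rangle+\|w\|^2+\eps\|d\|^2\bigr)+\langle\eps d-\e(z),w\rangle\\
&\le-\sqrt\mu\,h(z)-(\sqrt\mu-\sqrt\eps)\bigl(\|w\|^2+\eps\|d\|^2\bigr)\le-2r\V .
\end{align*}
The gap equals $H(z)-H(\bar z)+\langle S\bar z,d\rangle=h(z)+\frac\mu2\|d\|^2$, which is at most $\V/\rho$. This proves the estimate.

For optimality, take $K=0$, a dual problem without feedback, and as primal problem Example~\ref{ex:plane} with $F(x)=\delta x$. The primal equation $\ddot x_1+2\sqrt\mu\,\dot x_1+\delta x_1=0$ has the solution $e^{-\sqrt\mu(1-\sqrt\rho)t}$.
\end{proof}

\section{Comments, extensions and future work}\label{sec:comments}
We have found the stability region of \eqref{eq:sys} under strong convexity, and its worst-case exponent under quasi-strong convexity. We close with one extension and two questions.

\subsection*{Nonsmooth regularizers}
Let $\omega>0$, let Assumption~\ref{as:sc} hold, and let $g$ be only proper, convex and lower semicontinuous. Consider a locally $H^1$ solution of \eqref{eq:first} in which $F(x(t))$ is replaced by $u(t)+\e(x(t))$, with $u(t)\in\partial G(x(t))$. Such solutions are constructed in \cite[Proposition~3]{EFA}. Then $u$ is locally $L^2$. By \cite[Lemme~3.3]{Brezis}, $G(x(\cdot))$ is locally absolutely continuous with derivative $\langle u,\dot x\rangle$. The inequalities of Lemma~\ref{lem:basic} hold for subgradients, by convexity. Every line in the proof of Theorem~\ref{thm:main} is then valid almost everywhere, so the theorem holds with $u$ in place of $\nabla G(x)$.

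\subsection*{The remaining gap under strong convexity}
When $\rs<\rquad$, we locate $\rcvx$ only within the bounds \eqref{eq:bracket}, because the potentials in Theorem~\ref{thm:sharp} need not be convex. For $\gamma=2\sqrt\mu$, this can occur only if $\rho<0.137$ and $\omega\sqrt\mu<0.217$. Even without feedback, convex worst cases require mixtures of several spirals \cite{PT}. We leave the exact value of $\rcvx$ in this regime open.

\subsection*{Nonpotential operators}
Whenever $k_1>0$, our Lyapunov function contains the potential $h$. The exact stability region of the splitting dynamics of \cite{SEF}, whose operator need not be a gradient, is therefore a separate question.

\appendix
\section{From a frequency inequality to a quadratic form}
The following lemma is an elementary case of the Kalman--Yakubovich--Popov lemma. We prove it by the factorization method of \cite{BW}.

\begin{lemma}\label{lem:form}
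Let $0<r<r_0$ and $\kappa\ne0$. Let $k\in\R^2$ satisfy $\Phi(k,y)\ge\eps^2$ for all $y\ge0$. There is a form
\[
W(Y_0,Y_1)=w_{00}\|Y_0\|^2+2w_{01}\langle Y_0,Y_1\rangle+w_{11}\|Y_1\|^2,
\]
whose coefficient matrix is positive definite and depends only on $(\mu,\eps,\gamma,\omega,r,k)$, with the following property. For every locally $H^2$ curve $Y$ in $\cH$, with $X=\sigma Y+\omega\dot Y$ and $Z=k_0X+k_1\dot X$, we have almost everywhere
\[
\ddt W(Y,\dot Y)\le2\langle\ddot Y+a\dot Y+\Delta Y,Z\rangle-\|Z\|^2-\eps^2\|X\|^2 .
\]
\end{lemma}
\begin{proof}
For a real polynomial $q(p)=q_0+q_1p+q_2p^2$, write $q[Y]:=q_0Y+q_1\dot Y+q_2\ddot Y$ and
\[
W_q(Y,\dot Y):=q_0q_1\|Y\|^2+2q_0q_2\langle Y,\dot Y\rangle+q_1q_2\|\dot Y\|^2 .
\]
Expanding the square gives
\begin{equation}\label{eq:ibp}
\|q[Y]\|^2-\ddt W_q(Y,\dot Y)=q_0^2\|Y\|^2+(q_1^2-2q_0q_2)\|\dot Y\|^2+q_2^2\|\ddot Y\|^2 .
\end{equation}
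The coefficients on the right are those of $|q(i\nu)|^2$ as a polynomial in $y=\nu^2$.

Let $N(p):=p^2+ap+\Delta$, $T(p):=\sigma+\omega p$ and $Q(p):=N(p)-(k_0+k_1p)T(p)$. Since $N(i\nu)/T(i\nu)=A+i\nu B$, formula \eqref{eq:Phi} gives
\[
|N(i\nu)|^2-|Q(i\nu)|^2-\eps^2|T(i\nu)|^2=D(y)\bigl(\Phi(k,y)-\eps^2\bigr)=:c_0+c_1y+c_2y^2 .
\]
This polynomial is nonnegative on $[0,\infty)$, so $c_0,c_2\ge0$ and $c_1\ge-2\sqrt{c_0c_2}$. It thus equals $|\ell(i\nu)|^2$ for
\[
\ell(p):=\sqrt{c_0}+\bigl(c_1+2\sqrt{c_0c_2}\bigr)^{1/2}p+\sqrt{c_2}\,p^2 .
\]
Set $W:=W_N-W_Q-\eps^2W_T-W_\ell$. In the corresponding combination of the identities \eqref{eq:ibp}, the right-hand sides cancel. Hence
\[
\ddt W(Y,\dot Y)=\|N[Y]\|^2-\|N[Y]-Z\|^2-\eps^2\|X\|^2-\|\ell[Y]\|^2,
\]
which implies the stated inequality.

To prove positivity, let $Y$ be the real solution of $N[Y]=0$ with any nonzero initial data. Both $Y$ and $\dot Y$ tend to $0$, because $a,\Delta>0$. Integrating the inequality gives
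\[
W(Y(0),\dot Y(0))\ge\eps^2\int_0^\infty X(t)^2\,\dd t .
\]
If $X\equiv0$, then $\omega>0$ and $Y$ is a nonzero multiple of $e^{-\sigma t/\omega}$. This is impossible, since $\omega^2N(-\sigma/\omega)=\kappa\ne0$ by \eqref{eq:kappa}. So the coefficient matrix of $W$ is positive definite.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALP} C.~D. Alecsa, S.~C. L\'aszl\'o, and T.~Pin\c ta. An extension of the second order dynamical system that models Nesterov's convex gradient method. \emph{Appl. Math. Optim.}, 84, 2021.

\bibitem{AABR} F.~Alvarez, H.~Attouch, J.~Bolte, and P.~Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. \emph{J. Math. Pures Appl.}, 81, 2002.

\bibitem{ACFR} H.~Attouch, Z.~Chbani, J.~Fadili, and H.~Riahi. First-order optimization algorithms via inertial systems with Hessian driven damping. \emph{Math. Program.}, 193, 2022.

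\bibitem{AFK} H.~Attouch, J.~Fadili, and V.~Kungurtsev. On the effect of perturbations in first-order optimization methods with inertia and Hessian driven damping. arXiv:2106.16159, 2021.

\bibitem{ADR} J.-F. Aujol, C.~Dossal, and A.~Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. \emph{SIAM J. Optim.}, 32, 2022.

\bibitem{Brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{BW} R.~W. Brockett and J.~L. Willems. Frequency domain stability criteria, Parts I and II. \emph{IEEE Trans. Automat. Control}, 10, 1965.

\bibitem{DX} D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. arXiv:2011.11173, 2020.

\bibitem{EFA} H.~Ennaji, J.~Fadili, and H.~Attouch. Stochastic monotone inclusion with closed loop distributions. arXiv:2407.13868, 2024. Numbering refers to the arXiv version.

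\bibitem{HP} D.~Hinrichsen and A.~J. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. \emph{Systems Control Lett.}, 8, 1986.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.

\bibitem{NNG} I.~Necoara, Y.~Nesterov, and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Math. Program.}, 175, 2019.

\bibitem{OAP} D.~E. Ochoa, M.~Abdelgalil, and J.~I. Poveda. On the instability of Nesterov's ODE under non-conservative vector fields. arXiv:2501.13244, 2025.

\bibitem{PT} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v c. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

\bibitem{Perdomo} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt. Performative prediction. In \emph{International Conference on Machine Learning}, 2020.

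\bibitem{Polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4, 1964.

\bibitem{Popov} V.~M. Popov. Absolute stability of nonlinear systems of automatic control. \emph{Autom. Remote Control}, 22, 1961.

\bibitem{SEF} W.~Si, H.~Ennaji, and J.~Fadili. Second order splitting dynamics for stochastic monotone inclusions with closed loop distribution. arXiv:2606.06280, 2026.

\bibitem{WP} Z.~Wang and J.~Peypouquet. A unified analysis on the speedup of accelerated gradient methods: an inertial dynamics approach. arXiv:2502.16953, 2025.

\end{thebibliography}

\end{document}
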